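# On the Learnability of LTL Objectives in Environments without Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Littman and Carbin proved that a linear temporal logic (LTL) objective is PAC-learnable in all Markov decision processes exactly when it is decided within a fixed horizon. Their counterexamples contain traps, regions from which the agent cannot return. We ask which formulas become learnable when the environment is promised to have no traps, with no bound on any probability. We answer this for every formula and for four kinds of access: no samples, trajectories, a generative model, and a generative model with known support. In each case we identify a finite obstruction. Without it, polynomially many samples suffice. With it, no finite budget does. The four classes are decidable and strictly nested. In particular, a generative model learns more objectives than reinforcement learning does, although the two agree in unrestricted environments. Over a fixed set of at least two propositions, deciding learnability by reinforcement learning is PSPACE-complete.

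## 1 Introduction

In reinforcement learning with an LTL objective, an agent samples an unknown environment and then outputs a policy. We want this policy to satisfy a given formula with nearly the best possible probability.

**The Unrestricted Problem.** Yang et al. [2022] showed that a probably approximately correct (PAC) guarantee is possible exactly for the *finitary* formulas, whose truth depends on a prefix of bounded length. The boundary is the same for trajectories and for a generative model. Alur et al. [2022] independently proved impossibility for safety specifications.

**Quantitative Assumptions.** PAC guarantees beyond this boundary depend on an additional number, such as a mixing time [Fu and Topcu, 2014], a minimum transition probability [Ashok et al., 2019], a recurrence time [Perez et al., 2024], or an expected conditional distance [Svoboda et al., 2024]. A user rarely knows these numbers.

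### 1.1 Trouble with Traps

In every counterexample of Yang et al., a rare transition sends the agent into one of two regions that it can never leave. A user may well know that the environment has no such regions. Formally, the environment is then *communicating*: every state is reachable from every other. How much of the impossibility theorem survives this qualitative promise?

The closest work is by Kazemi et al. [2026]. They study *absolute liveness* objectives, which in LTL are the satisfiable formulas $\phi$ equivalent to $\mathsf F\phi$. They observe that such objectives have optimal value zero or one in communicating environments, and they give an algorithm that converges in the limit. Křetínský et al. [2018] construct policies that learn online within one end component, given the support and a minimum probability. To our knowledge, no earlier work determines which formulas are PAC-learnable in communicating environments.

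**Our Results.** Many infinite-horizon objectives become learnable, and exactly two difficulties remain. First, the formula itself may make a late mistake permanent. Second, it may demand an early choice whose merit depends on facts that sampling cannot establish. The second difficulty depends on how the learner accesses the environment.

### 1.2 Contributions

- An exact classification of learnable formulas under four kinds of access (Theorem 1).
- Formulas separating the four classes (Corollary 1).
- Consequences for familiar objectives (Corollary 2). Absolute liveness needs no training samples, whereas the liveness formula $\mathsf G(\mathit{req}\to\mathsf F\,\mathit{grant})$ is unlearnable even with known support and bounded diameter.
- Decision procedures for all four classes, with PSPACE-completeness for three (Theorem 2).

## 2 Preliminaries: Reinforcement Learning

### 2.1 Markov Processes

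Let $\Pi$ be a finite set of propositions and $\Sigma=2^\Pi$. An *environment* $M$ is a finite Markov decision process $(S,A,P,s_0)$ with a labeling $\mathcal L:S\to\Sigma$. Its *frame* is $(S,A,s_0,\mathcal L)$.

A *transition* is a triple $(s,a,t)$ of positive probability, and the *support* is the set of transitions. The *graph* of $M$ has an edge $s\to t$ for each transition $(s,a,t)$. The environment is *communicating* if this graph is strongly connected.

A *history* is a finite path from $s_0$. Its length is its number of states, and its *label* is the word of their labels. As in Yang et al., policies may randomize and depend on all past states and actions. The *value* of a policy is the probability that the label of its infinite path satisfies the formula. A policy is *$\epsilon$-optimal* if its value is within $\epsilon$ of the best.

### 2.2 PAC Learning in Communicating Environments

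**Definition 1.** A learner receives the formula, the frame, $\epsilon$ and $\delta$. It is *PAC with budget* $N(|S|,|A|,1/\epsilon,1/\delta)$ if, in every communicating environment, it samples at most $N$ transitions and outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. A formula belongs to:

- **Zero** if it has a PAC learner with budget $0$;
- **RL** if it has a PAC learner with polynomial budget that follows trajectories and may reset to $s_0$;
- **Gen** if it has one with polynomial budget that may sample any state–action pair;
- **Graph** if it has one as in Gen that is also given the support.

Thus Zero $\subseteq$ RL $\subseteq$ Gen $\subseteq$ Graph.

## 3 Linear Temporal Logic Objectives

Fix a formula $\phi$, written with Boolean connectives, next ($\mathsf X$) and until ($\mathsf U$). Eventually ($\mathsf F$) and always ($\mathsf G$) are the usual abbreviations.

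### 3.1 Types and Profiles

We use the standard tableau [Vardi and Wolper, 1994]. The *type* of an infinite word is the set of subformulas of $\phi$ that it satisfies. For a letter $\sigma$ and a set $t$ of subformulas, define the set $\sigma\cdot t$ inductively:

- propositions are read from $\sigma$, and connectives are evaluated as usual;
- $\mathsf X\psi\in\sigma\cdot t$ iff $\psi\in t$;
- $\psi\mathsf U\chi\in\sigma\cdot t$ iff $\chi\in\sigma\cdot t$, or both $\psi\in\sigma\cdot t$ and $\psi\mathsf U\chi\in t$.

A set *discharges* $\psi\mathsf U\chi$ if it contains $\chi$ or omits $\psi\mathsf U\chi$. A *run* on $w$ is a sequence with $t_n=w_n\cdot t_{n+1}$. It is *fair* if it discharges every until-subformula infinitely often. The only fair run on $w$ is the sequence of types of its suffixes.

The *profile* of a nonempty finite word $m$ maps each $t$ to $m\cdot t$ together with the until-subformulas discharged along $m$. Write $m\equiv m'$ for equality of profiles. This is a congruence of finite index. Replacing disjoint factors of an infinite word by equivalent ones, even infinitely often, preserves the fair run at the cut points and hence the type.

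Let $H$ be one more than the number of profiles. It depends only on $\phi$.

### 3.2 Viable and Dead Histories

Let $\mathcal R$ be a deterministic Rabin automaton for $\phi$. Each history ends in a state of the product $M\times\mathcal R$. An *end component* is a set of product states, with a nonempty set of actions at each, that is closed and strongly connected under those actions. It is *accepting* if its automaton states satisfy the Rabin condition.

Under every policy, the product states and actions that occur infinitely often almost surely form an end component. Uniform play within an end component almost surely visits all its states infinitely often [Baier and Katoen, 2008, §10.6].

Call a history, or its product state, *viable* if some policy continuing from it satisfies $\phi$ with positive probability. Otherwise call it *dead*. A history is viable exactly when it can reach an accepting end component. Hence viability depends on $P$ only through the support, and extensions of dead histories are dead.

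### 3.3 Intuition of the Problem

For $\mathsf F\,\mathit{goal}$, uniformly random play is optimal in every communicating environment. A rare transition only causes delay.

Now take $\mathsf G(\mathit{req}\to\mathsf F\,\mathit{grant})$ in an environment that never grants. After one request the agent can return to its initial state, but it has failed for good. The formula supplies the trap.

Finally, take $(\mathsf Xd\land\mathsf{FG}a)\lor(\mathsf X\neg d\land\mathsf{FG}\neg a)$. No mistake after the first step is permanent. However, the first step requires knowing whether $a$ or $\neg a$ can be maintained forever, and an arbitrarily rare transition can change the answer.

## 4 Learnability of LTL Objectives without Traps

We extend the uncommittable words of Yang et al. by adding a way back to the start.

**Definition 2.** A *petal* is a tuple $(x,y,u,v,r)$ of nonempty finite words. Its *tours* are the words $xy^kuv^lr$, and its *tails* are the words $xy^kuv^\omega$, for $k,l\ge0$.

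A *flower* is a triple of petals $(x_j,y_j,u_j,v_j,r_j)$ whose words $x_j$ have the same first letter. A *walk* is an infinite concatenation of tours, or a finite (possibly empty) concatenation of tours followed by a tail. The pieces may come from different petals.

A petal *wins* if all its tails satisfy $\phi$. It *loses* if no walk whose first piece comes from it satisfies $\phi$. A flower is *mixed* if each petal wins or loses and both outcomes occur. Its *outcome vector* in $\{0,1\}^3$ marks the winners.

**Definition 3.**

- A *fork* is a mixed flower whose three petals share the same $x$ and $y$.
- A *dilemma* is a pair of mixed flowers with different outcome vectors, the same set of letters, and the same $(x_j,y_j)$ for each $j$.
- A *conflict* is a pair of communicating environments on one frame with two properties. Every state–action pair has a transition common to both. Also, some three histories of length $H$, made of common transitions, have viability vectors in the two environments that are nonconstant and different.

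Exchanging a winning and a losing petal of a fork produces a dilemma.

**Theorem 1.** *For every LTL formula $\phi$:*

1. *$\phi\in$ Zero iff $\phi$ has no mixed flower.*
2. *$\phi\in$ RL iff $\phi$ has no dilemma.*
3. *$\phi\in$ Gen iff $\phi$ has neither a fork nor a conflict.*
4. *$\phi\in$ Graph iff $\phi$ has no fork.*

*In case 1, the output policy can be exactly optimal. In cases 2–4,*

$$O\!\left(\frac{(H+|S|)^3\,|S||A|}{\epsilon^3}\Big(|S|+\log\frac{|S||A|}{\delta}\Big)\right)$$

*samples suffice. If $\phi$ lies outside one of the last three classes, then on some fixed frame no finite budget with that access suffices for $\epsilon=1/20$ and $\delta<1/2$.*

The proof uses three structural lemmas. A *lasso* is a history $h$ with a nonempty continuation $c$ such that $h$ and $hc$ end in the same product state. Every history extends to the first part of a lasso without changing its viability. For a viable history, enter an accepting end component. For a dead one, continue until a product state repeats.

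**Lemma 1.** *Let $(h_j,c_j)$, $j=1,2,3$, be lassos of a communicating environment $M$. There is a flower with $x_j=\mathcal L(h_j)$ and $y_j=\mathcal L(c_j)$ whose set of letters is $\mathcal L(S)$. Its petal $j$ wins if $h_j$ is viable and loses otherwise.*

We prove Lemma 1 in Appendix A.

**Lemma 2.** *Suppose $\phi$ has no fork and $M$ is communicating. Then the viability of a history of length at least $H$ depends only on its first $H$ letters.*

We call the resulting $\{0,1\}$-valued function of those letters the *verdict* $f_M$.

*Proof.* Suppose a viable history and a dead history share their first $H$ letters. Extend them to lassos and apply Lemma 1, using the dead one twice. This gives a mixed flower whose words $x_j$ share their first $H$ letters.

Two nonempty prefixes of this common word have the same profile. So $x_j=xyz_j$ for nonempty $x,y$ with $xy\equiv x$. Consider the petals $(x,\ y,\ yz_ju_j,\ v_j,\ r_j)$. Since $xy^{k+1}z_j\equiv x_j$, each new tail has the type of an old tail of the same petal. Likewise, each new walk has the type of an old walk with the same first petal. The new flower is therefore a fork. ∎

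**Lemma 3.** *There is a finite-memory policy $\pi^\circ$, depending only on $\phi$ and the frame, with the following property. In a communicating environment, started at a product state from which only viable states are reachable, it satisfies $\phi$ almost surely.*

We prove Lemma 3 in Appendix B.

### 4.1 Proof of Theorem 1: Forward Direction

We turn each obstruction into two environments that require different policies. The first lemma is the rare-transition argument of Yang et al.

**Lemma 4.** *Let $M_1,M_2$ share a frame and have no common $\epsilon$-optimal policy. Let $U\ni s_0$ be a set of states and $P_0$ a transition kernel on $U$. Suppose $P_i(s,a)\ge(1-p)P_0(s,a)$ for $i=1,2$, all $s\in U$ and all $a$. Then a trajectory learner that is PAC in both needs*

$$N\ge\frac{\log(2\delta)}{\log(1-p)}.$$

*If $U=S$, the bound also holds with a generative model.*

*Proof.* Couple the two executions so that each sample is, with probability $1-p$, a common draw from $P_0$. With probability at least $(1-p)^N$ the outputs coincide, and then one execution fails. Hence $(1-p)^N\le2\delta$. ∎

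**Lemma 5.** *Let $f,g\in\{0,1\}^3$ be nonconstant and different. There are distributions $\mu_1,\mu_2$ of full support with $\langle\mu_1-\mu_2,f\rangle\ge1/9$ and $\langle\mu_2-\mu_1,g\rangle\ge1/9$.*

*Proof.* Subtract their means from $f$ and $g$ to get $\bar f$ and $\bar g$. Both have squared norm $2/3$, and $\langle\bar f,\bar g\rangle\le1/3$. The entries of $d=\bar f-\bar g$ sum to zero and have absolute value at most $4/3$. Take $\mu_1=\frac13\mathbf 1+\frac d6$ and $\mu_2=\frac13\mathbf 1-\frac d6$. ∎

Consequently, every mixture of $\mu_1$ and $\mu_2$ falls short of the better one by at least $1/18$, either for $f$ or for $g$.

#### MDP Family

Take a mixed flower. Replace each $x_j$ by $x_jy_j$, and append to $r_1$ the three tours $x_jy_ju_jv_jr_j$. Every new walk or tail is an old one with the same first petal, so the outcomes are unchanged. Now $|x_j|\ge2$, and $r_1$ contains every letter of the flower.

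Create one state for each letter occurrence in the fifteen words, labeled by that letter. Identify the first states of the three words $x_j$ to form the initial state, or *root*. There are two actions.

- At the root, action $a_k$ enters petal $j$ with probability $\mu_k(j)$.
- Elsewhere inside a word, both actions advance one letter.
- At the end of $x_j$ or $y_j$, both actions start $y_j$ with probability $1-p$ and $u_j$ with probability $p$.
- At the end of $u_j$ or $v_j$, action $a_1$ starts $v_j$ and action $a_2$ starts $r_j$.
- At the end of $r_j$, both actions return to the root.

This environment is communicating. Under every policy, its label is almost surely a walk. If the first petal entered loses, the formula fails almost surely. If it wins, playing $a_1$ forever succeeds almost surely. So the best value after first action $a_k$ is $\langle\mu_k,f\rangle$, where $f$ is the outcome vector.

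#### Mixed Flowers

Apply Lemma 5 to $f$ and $\mathbf 1-f$. Compare the environment above with the one in which $\mu_1$ and $\mu_2$ are exchanged. No policy is $1/20$-optimal in both. A learner without samples has the same output distribution in both, so $\phi\notin$ Zero.

#### Dilemmas

Apply Lemma 5 to the two outcome vectors and build both environments. Let $U$ consist of the states of the words $x_j$ and $y_j$, which the environments share.

Outside $U$, the two environments use the same set of labels. We equalize the number of states of each label by repeatedly splitting a state into two copies. The copies have the same outgoing distributions and share incoming probability equally. This preserves communication and the analysis above, and it gives the environments a common frame.

No policy is $1/20$-optimal in both. Lemma 4 applies, with $P_0$ always choosing $y_j$ over $u_j$. Letting $p\to0$ gives $\phi\notin$ RL.

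#### Forks

Keep one winning and one losing petal. Build their states as above, but with a single copy of $x$ and $y$. Add a third action $a_3$, which behaves like $a_2$ except at the end of $x$ or $y$. At those two states, define $M_i$ as follows.

- Actions $a_1$ and $a_2$ start $y$ with probability $1-p$ and otherwise exit to one of the two words $u$.
- Given an exit, $a_i$ enters the winning petal with probability $1-p$, and $a_{3-i}$ does so with probability $p$.
- Action $a_3$ exits at once, to each petal with probability $1/2$.

Under any policy, an exit occurs almost surely, and the action causing the first exit has the same law in both environments. The two probabilities of first entering the winning petal therefore sum to one. So the policy's two values sum to at most one. Each optimal value is at least $1-p$, so no policy is $\epsilon$-optimal in both when $\epsilon<1/2-p$.

The supports are equal, and Lemma 4 applies with $U=S$. Hence $\phi\notin$ Graph.

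For $p\le1/2$, any state can be reached from any other within $2|S|$ steps with probability at least $1/2$. These environments thus have diameter (largest optimal expected travel time) at most $4|S|$.

#### Conflicts

We may assume that there is no fork. Let $M_1,M_2$ and $h_1,h_2,h_3$ form a conflict, and apply Lemma 5 to the viability vectors.

Add a new initial state, which is a copy of $s_0$. For each $j$, add a chain of copies of the interior states of $h_j$, leading to the old last state of $h_j$. Let $\mathrm{pr}$ send every state to its original. Add an action *roam*. Define $M_i'$ by $P_i'=(1-p)P_0+pR_i$, where:

- At the new initial state, $P_0$ selects a chain by $\mu_1$ under one old action $a_1$, and by $\mu_2$ under all other actions. Within a chain, $P_0$ advances.
- At an old state, $P_0$ follows a common transition of the chosen action, treating *roam* as $a_1$.
- For an old state and an old action, $R_i=P_i$. For every other pair $(s,a)$, $R_i$ is uniform on the states $t$ such that $\mathrm{pr}(s)\to\mathrm{pr}(t)$ is an edge of $M_i$.

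The action *roam* makes $M_i'$ communicating. The successor set of each state–action pair projects onto a union of successor sets of actions of $M_i$. Hence accepting end components project to accepting end components, and a chain that copies a dead history is dead.

On old states and actions, $M_i'$ has the support of $M_i$. By Lemmas 2 and 3, the agent can therefore succeed almost surely after a chain that copies a viable history.

With probability at least $1-Hp$, the first $H-1$ steps all follow $P_0$. Every policy is thus suboptimal by at least $1/18-2Hp$ in one of the two environments. Lemma 4, with $U=S$ and $p\to0$, gives $\phi\notin$ Gen. ∎

### 4.2 Proof of Theorem 1: Reverse Direction

Suppose first that there is no mixed flower. By Lemma 1, the histories of a communicating environment are either all viable or all dead. In both cases $\pi^\circ$ is optimal. This proves case 1.

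In the remaining cases there is no fork.

**Reduction to a Finite Horizon.** Let $J(\pi)$ be the expected verdict of the first $H$ letters under $\pi$. The value of $\pi$ is at most $J(\pi)$. By Lemmas 2 and 3, switching from $\pi$ to $\pi^\circ$ after $H$ states achieves exactly $J(\pi)$. It suffices to maximize $J$ to within $\epsilon$. The difficulty is that $f_M$ can depend on transitions that the learner never sees.

**Exploration.** We use the known-pairs method of Kearns and Singh [2002]. Put $T=H+|S|$ and $\eta=\epsilon/6$. By Hoeffding's inequality and a union bound over pairs and subsets of $S$, there is

$$m=O\big(T^2\eta^{-2}(|S|+\log(|S||A|/\delta))\big)$$

such that, with probability at least $1-\delta/2$, the first $m$ samples of every pair estimate its distribution to within total variation $\eta/T$.

Call a pair *known* once it has $m$ samples. The model $\hat M$ uses these estimates at known pairs and sends all other pairs to a new sink $\bot$. With a generative model, make every pair known. With trajectories, repeat the following: if some policy reaches $\bot$ in $\hat M$ within $T$ steps with probability above $2\eta$, reset and run it for $T$ steps.

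While the estimates are accurate, the paths in $M$ and $\hat M$ can be coupled to agree until an unknown pair is played or $T$ steps pass, except with probability $\eta$. Each episode then samples an unknown pair with conditional probability at least $\eta$. At most $m|S||A|$ episodes can do so. By a Chernoff bound, a cap of $\lceil8(m|S||A|+\log(2/\delta))/\eta\rceil$ episodes adds failure probability at most $\delta/2$. This gives the stated budget.

With probability at least $1-\delta$, we end with the following property:

> (∗) For every policy, the coupled paths in $M$ and $\hat M$ agree and avoid $\bot$ for $T$ steps with probability at least $1-3\eta$.

**Choosing a Verdict.** Let $X$ be the set of labels of length-$H$ histories of $\hat M$ that extend to an infinite path avoiding $\bot$. A path that avoids $\bot$ for $T$ steps repeats a state from position $H$ onward, so its first $H$ letters lie in $X$.

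A *candidate* is a communicating environment on the given frame whose support contains all transitions of $\hat M$ between states of $S$. The true environment is a candidate. The learner chooses a function $g$ on $X$ as follows.

- If the support is given, let $g=f_M$.
- Otherwise, if some candidate has a verdict that is nonconstant on $X$, let $g$ be that verdict.
- Otherwise, let $g=0$.

We claim that, on $X$, the verdict $f_M$ is constant or equals $g$. Suppose not. Then $g$ is the verdict of a candidate $M'$, and $f_M$ and $g$ are nonconstant and different on $X$. Choose a word on which they differ. For each function, choose a further word on which it takes its other value. On these three words, the two vectors of verdicts are nonconstant and different.

With a generative model, every pair is known, so $M$ and $M'$ form a conflict. This is excluded in case 3.

With trajectories, each of the three words extends to a lasso common to $M$ and $M'$ whose first part has length at least $H$. Apply Lemma 1 in both environments. The two flowers have the same $(x_j,y_j)$ and the same letters, and their outcome vectors are the two vectors of verdicts. They form a dilemma, which is excluded in case 2. This proves the claim.

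**Planning.** Let $\hat J(\pi)$ be the probability in $\hat M$ that the path avoids $\bot$ for $T$ steps and $g$ maps its first $H$ letters to $1$. Choose $\hat\pi$ maximizing $\hat J$.

If $f_M=g$ on $X$, then (∗) gives $|J(\pi)-\hat J(\pi)|\le3\eta$ for every $\pi$. If $f_M$ is constant on $X$, then every $J(\pi)$ is within $3\eta$ of that constant. Either way, $J(\hat\pi)\ge\max_\pi J(\pi)-\epsilon$. The learner outputs $\hat\pi$, switching to $\pi^\circ$ after $H$ states. ∎

### 4.3 Consequences of the Core Theorem

Write $o$ for the letter in which no proposition holds.

**Corollary 1.** *With at least three propositions, Zero $\subsetneq$ RL $\subsetneq$ Gen $\subsetneq$ Graph.*

*Proof.* We use the formulas

$$\begin{aligned}
\phi_1&=\mathsf Xd\land\mathsf{FG}a,\\
\phi_2&=(\mathsf Xd\land\mathsf{GF}(a\land\mathsf Xb))\lor(\mathsf X\neg d\land\mathsf{GF}(a\land\mathsf X\neg b)),\\
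\phi_3&=(\mathsf Xd\land\mathsf{FG}a)\lor(\mathsf X\neg d\land\mathsf{FG}\neg a).
\end{aligned}$$

*The formula $\phi_1$ is in RL but not in Zero.* For a mixed flower, let every letter contain $a$, and let only $x_1$ have $d$ in its second letter. In any mixed flower, a winning tail can follow any tour. So petal $j$ wins exactly when the second letter of $x_jy_j$ contains $d$, and there is no dilemma.

*The formula $\phi_2$ is in Gen but not in RL.* Take $x_1=o\{d\}$, $x_2=x_3=oo$ and $y_j=o$. Let every $u_j,v_j,r_j$ be $\{a\}\{b\}$ in one flower and $\{a\}o\{b\}$ in the other. The outcome vectors are $(1,0,0)$ and $(0,1,1)$, so this is a dilemma.

Now suppose a generative model is available. If no state satisfies $a$, every policy is optimal. Otherwise, sample one successor of such a state. Suppose it satisfies $b$; the other case is symmetric. Uniform play after the first step traverses every edge infinitely often, so it is an optimal continuation. Its value is $1$ if an edge from $a$ to $\neg b$ also exists, and is the probability of $\mathsf Xd$ otherwise. It therefore suffices to estimate which first action maximizes that probability.

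*The formula $\phi_3$ is in Graph but not in Gen.* In a fork, consider a losing petal's tour beginning with $xy$, followed by a winning tail beginning with $xy$. This walk shares its first two letters and a suffix with that tail, so it satisfies $\phi_3$. Hence there is no fork.

Now take states $s_0,t_1$ labeled $\{a\}$, a state $s_1$ labeled $\{d\}$, and states $s_2,t_2$ labeled $o$. From $s_0$, action $a_k$ leads to $s_k$. Both $s_1$ and $s_2$ lead uniformly to $t_1$ or $t_2$. At $t_1$ and $t_2$, action $a_1$ stays and action $a_2$ returns to $s_0$. In $M_i$, modify $a_1$ at $t_{3-i}$ so that it returns to $s_0$ with probability $p$. The optimal value of $M_i$ is $1$, and the first action $a_{3-i}$ gives value $0$. Lemma 4 applies with $U=S$. ∎

**Corollary 2.**

1. *Every $\phi$ equivalent to $\mathsf F\phi$ is in Zero. This includes $\mathsf Fa$, $\mathsf{FG}a$ and $\mathsf{GF}a\to\mathsf{GF}b$.*
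2. *Neither $a\,\mathsf U\,b$ nor any non-finitary safety formula is in Graph.*
3. *$\mathsf G(\mathit{req}\to\mathsf F\,\mathit{grant})$ is not in Graph, but its conjunction with $\mathsf F\,\mathit{grant}$ is in Zero.*

*Proof.* (1) Any tour followed by a winning tail satisfies $\phi$, so no flower is mixed.

(2) For each initial letter, consider the environment with states $\Sigma$ in which the agent chooses the next letter. If there is no fork, Lemma 2 shows that whether a word of length at least $H$ extends to a model depends only on its first $H$ letters. This fails for $a\,\mathsf U\,b$. A safety formula holds exactly when every prefix extends to a model, so it would be finitary.

(3) The petal $(o,o,o,o,o)$ and two copies of $(o,o,\{\mathit{req}\},o,o)$ form a fork. For the conjunction, a winning petal has a tour $\tau$ containing a grant. Any tour followed by $\tau^\omega$ is then a model, so no petal loses. ∎

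## 5 Deciding Learnability

The words in a flower and the environments in a conflict may be arbitrarily large. The conditions of Theorem 1 are nevertheless effective.

**Theorem 2.** *Membership in Zero and in Graph is PSPACE-complete. Membership in RL is decidable in space polynomial in $|\phi|$ and $|\Sigma|$, and is PSPACE-complete for each fixed $\Pi$ with $|\Pi|\ge2$. Membership in Gen is decidable and PSPACE-hard.*

For comparison, deciding whether an LTL formula is a liveness property is EXPSPACE-complete [Kupferman and Vardi, 2015].

*Proof.* Appendices C and D give the upper bounds. For hardness, LTL satisfiability is PSPACE-hard with one proposition [Demri and Schnoebelen, 2002]. Given such a formula $\psi$, let $\phi=\psi\land\mathsf Gc$ for a fresh proposition $c$.

If $\psi$ is unsatisfiable, no petal wins, so $\phi\in$ Zero. Otherwise $\phi$ has a model $xy^\omega$ with $x,y$ nonempty. The petal $(x,y,y,y,y)$ and two copies of $(x,y,o,y,y)$ form a fork, so $\phi\notin$ Graph. ∎

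## 6 Directions Forward

### 6.1 Promise More

In an ergodic environment, every policy visits every state. Our counterexamples let the agent remain in a loop $v$ forever, so they do not classify the formulas learnable under this stronger promise.

### 6.2 Sharpen the Bounds

We have not determined the exact complexity of membership in Gen. We have also not optimized the sample bound, in which $H$ may be doubly exponential in $|\phi|$. Finally, $\pi^\circ$ keeps adapting after deployment, as the definition of Yang et al. permits. Our guarantee concerns satisfaction probability and places no bound on how long this adaptation takes.

## 7 Conclusion

In environments without traps, an infinite horizon alone does not prevent PAC learning. Learning fails exactly when the formula makes a late mistake permanent, or when an early choice depends on information that the learner's access cannot supply. Both conditions are decidable. The second separates trajectories, generative models and known support.

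## References

- R. Alur, S. Bansal, O. Bastani, K. Jothimurugan. A framework for transforming specifications in reinforcement learning. *Principles of Systems Design*, 2022.
- P. Ashok, J. Křetínský, M. Weininger. PAC statistical model checking for Markov decision processes and stochastic games. *CAV*, 2019.
- C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
- S. Demri, P. Schnoebelen. The complexity of propositional linear temporal logics in simple cases. *Information and Computation*, 2002.
- J. Fu, U. Topcu. Probably approximately correct MDP learning and control with temporal logic constraints. *RSS*, 2014.
- M. Kazemi, M. Perez, F. Somenzi, S. Soudjani, A. Trivedi, A. Velasquez. Average reward reinforcement learning for omega-regular and mean-payoff objectives. *JAIR* 85, 2026.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
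- J. Křetínský, G. A. Pérez, J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. *CONCUR*, 2018.
- O. Kupferman, G. Vardi. On relative and probabilistic finite counterability. *CSL*, 2015.
- M. Perez, F. Somenzi, A. Trivedi. A PAC learning algorithm for LTL and omega-regular objectives in MDPs. *AAAI*, 2024.
- J. Svoboda, S. Bansal, K. Chatterjee. Reinforcement learning from reachability specifications: PAC guarantees with expected conditional distance. *ICML*, 2024.
- D. Varacca, H. Völzer. Temporal logics and model checking for fairly correct systems. *LICS*, 2006.
- M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Information and Computation*, 1994.
- C. Yang, M. L. Littman, M. Carbin. On the (in)tractability of reinforcement learning for LTL objectives. *IJCAI*, 2022. arXiv:2111.12679.

## Appendix A: Proof of Lemma 1

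A dead history can have satisfying continuations of total probability zero. The flower must exclude all of them. We achieve this with loops whose repetition imitates a random path. The underlying agreement between fairness and probability in finite systems is known [Varacca and Völzer, 2006].

A *component* is either the graph of $M$ or the graph of an end component of $M\times\mathcal R$. Uniform play makes a component an irreducible Markov chain. A policy can imitate this chain from any vertex, after any history ending in the corresponding state of $M$, by keeping the current vertex in memory.

**Lemma 6.** *At every vertex $c$ of a component $C$ there is a nonempty closed path $w$, visiting all of $C$, with the following property. Suppose an infinite path of $M$ has a dead prefix, and from some point on is the projection of a path of $C$ that traverses $w$ infinitely often. Then its label violates $\phi$.*

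We call $w$ a *generic loop*.

*Proof.* Form the product $C\times\mathcal R$ with a fresh copy of $\mathcal R$. Every bottom strongly connected component (BSCC) of this product projects onto $C$. So for each automaton state $q$, some nonempty closed path at $c$, lifted from $(c,q)$, enters a BSCC and visits all of it.

Enumerate the automaton states as $q_1,\dots,q_n$. Choose $w_k$ as above for the state reached from $(c,q_k)$ by $w_1\cdots w_{k-1}$, and put $w=w_1\cdots w_n$. From every $(c,q)$, the lift of $w$ then visits a whole BSCC.

Lift the given path to $C\times\mathcal R$, using the true automaton state, from a point after both the dead prefix and the entry into $C$. The vertices visited infinitely often form a BSCC. The policy imitating $C$ from that point has the same set of infinitely visited vertices with positive probability. The history is dead, so this set is rejecting. ∎

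*Proof of Lemma 1.* If $h_j$ is viable, let $C_j$ be an accepting end component reachable from it. Let $u_j$ label a nonempty continuation that reaches a vertex of $C_j$ in the product. If $h_j$ is dead, let $C_j$ be the graph of $M$, and let $u_j$ label a nonempty continuation to $s_0$.

In both cases, let $v_j$ label a generic loop of $C_j$ at the vertex reached. Let $r_j$ label a continuation that traverses a fixed generic loop $w$ of the graph of $M$ and ends at a predecessor of $s_0$. Labels of continuations and loops omit their starting state. Since $w$ visits every state, the flower uses exactly the letters $\mathcal L(S)$.

If $h_j$ is viable, each tail of petal $j$ visits exactly the product states of $C_j$ infinitely often. So the petal wins.

If $h_j$ is dead, every walk beginning in petal $j$ labels a path of $M$ with a dead prefix. A walk with infinitely many tours traverses $w$ infinitely often. Any other walk ends by repeating the generic loop of some $C_k$. By Lemma 6, the petal loses. ∎

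## Appendix B: Proof of Lemma 3

The policy stores the automaton state, the set $E$ of transitions observed since it started, and possibly a *plan*. The *observed product* is the product of $\mathcal R$ with the support $E$, allowing only state–action pairs that occur in $E$. At each step, the policy does the following.

1. If $E$ has just grown, it discards the plan.
2. If it has no plan and the current state lies in an accepting end component of the observed product, it adopts the first such component, in a fixed order, as its plan.
3. It plays uniformly among the plan's actions at the current state, or among all actions if it has no plan.

The environment and this memory form a finite Markov chain. Consider a reachable BSCC of the chain. Within it $E$ is constant, and hence so is the plan.

Suppose there is a plan $C$. All transitions taken belong to $E$, so the path stays in $C$. Every edge of $C$ has positive probability. The path therefore almost surely visits all of $C$ infinitely often and satisfies $\phi$.

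Suppose there is no plan. Then the product states of the BSCC form a set closed under all actions. Since $M$ is communicating, they cover $S$, and $E$ is the full support. These states are viable, so they contain an accepting end component. The policy adopts a plan on visiting it, which is a contradiction. ∎

## Appendix C: Finding Flowers in Polynomial Space

View a flower as a graph with fifteen edges, one for each word. It has seven *junctions*: the root and, in each petal, the two points at which $y_j$ and $v_j$ loop. Walks correspond to the infinite paths from the root that do not end by repeating an edge $y_j$.

**Reducing the Number of Types.** We show that we may assume that the suffixes of walks at junctions have at most 111 types in total.

Choose $n\ge1$ with $m^nm^n\equiv m^n$ for all nonempty words $m$. Replace $y_j$ and $v_j$ by their $n$-th powers. Then replace $u_j$ by $y_ju_j$ and $r_j$ by $v_jr_j$. Now $y_ju_j\equiv u_j$ and $v_jr_j\equiv r_j$. Every tour of petal $j$ is thus equivalent to $\tau_j=x_ju_jr_j$, and every tail has the type of $\theta_j=x_ju_jv_j^\omega$.

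Let $G$ be the finite semigroup generated by the profiles of the $\tau_j$, and let $I$ be a minimal left ideal of $G$. Choose a product $e$ of the $\tau_j$ with profile in $I$. Append $e(\tau_je)^{n-1}$ to $r_j$. The new $\tau_j$ is the old $(\tau_je)^n$, whose profile is an idempotent of $I$. Minimality gives $I=G\tau_k$ for each $k$, so

$$\tau_j\tau_k\equiv\tau_j\qquad\text{for all }j,k.$$

Throughout these changes, every new walk or tail is an old one with the same first petal. The set of letters is unchanged, and equal pairs $(x_j,y_j)$ remain equal. Hence mixed flowers, forks and dilemmas are preserved.

A walk with finitely many tours now has the type of some $\theta_k$ or $\tau_j\theta_k$. For a walk $\tau_j\tau_{k_1}\tau_{k_2}\cdots$, replace each $\tau_{k_i}$ by the equivalent $\tau_{k_i}\tau_j$ and regroup into blocks $\tau_j\tau_{k_i}$. This shows that it has the type of $\tau_j^\omega$. So at most $3+9+3=15$ types occur at the root.

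At the junction of $v_j$, each suffix has the type of $v_j^\omega$ or of $r_j$ followed by a walk. This gives at most 16 types. At the junction of $y_j$, each suffix has the type of $u_j$ followed by one of those suffixes. The total is at most $15+6\cdot16=111$.

**The Algorithm.** For each flower sought, guess a nonconstant outcome vector and a collection $\mathcal T$ of at most 111 sets of subformulas. Also guess the restrictions to $\mathcal T$ of the fifteen profiles.

These data define a generalized Büchi automaton over the fifteen edges. Its states are $\mathcal T$. On edge $m$ it moves from $m\cdot t$ to $t$ whenever both lie in $\mathcal T$, and it must discharge every until-subformula infinitely often. Check that:

- every tail of a petal marked $1$ is accepted from a state containing $\phi$;
- every walk beginning in a petal marked $0$ is accepted from a state omitting $\phi$.

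These are inclusions between Büchi automata of polynomial size, so they take polynomial space. They are sound because an accepting run expands to the unique fair run. They are complete because, for a flower in the form above, $\mathcal T$ can contain all types that occur at junctions.

It remains to check that words with the guessed restricted profiles exist. Guess each word from right to left, storing only the current restricted profile and letter. Guess each shared word once, updating all restrictions that concern it. Check that the $x_j$ begin with the same letter.

For a dilemma, also require different outcome vectors, and record and compare the two sets of letters. This takes $2|\Sigma|$ further bits. Savitch's theorem gives the bounds for Zero, RL and Graph. ∎

## Appendix D: Bounding the Size of a Conflict

Suppose $\phi$ has no fork but has a conflict $M_1,M_2,h_1,h_2,h_3$. We construct a conflict with two actions and a computably bounded number of states. Conflicts depend only on frames and supports, so enumeration then decides membership in Gen.

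Write $m\approx m'$ if $m\equiv m'$ and the two words have the same first $H$ letters. Words shorter than $H$ are equivalent only to themselves. This is again a congruence of finite index.

**Separating the Components.** For each $(i,j)$ with $h_j$ viable in $M_i$, choose an accepting end component reachable from it and a *base* vertex in that component. Say that the component *belongs to* $i$. There are at most four such components.

Take the disjoint union of $S$ and these components, with projection $\mathrm{pr}$ to $S$. Environment $i$ has two actions, each uniform on its successors.

- *Roam* moves from $s$ to any $t$ such that $\mathrm{pr}(s)\to\mathrm{pr}(t)$ is an edge of $M_i$.
- *Stay* follows the component's edges inside a component belonging to $i$. Elsewhere it acts as *roam*.

Both environments are communicating, and the $h_j$ remain common histories. Every pair still has a common transition. In particular, for *stay* inside a component, each action of that component has a successor common to $M_1$ and $M_2$, and the other environment can roam to the corresponding vertex.

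**Merging States.** The *signature* of a state $s$ consists of:

- its label, its part of the disjoint union, and whether it is $s_0$ or a base;
- for $i=1,2$, the set $I_i(s)$ of $\approx$-classes of labels of histories of $M_i$ ending in $\mathrm{pr}(s)$;
- if $s$ lies in a chosen component, the set $K(s)$ of $\approx$-classes of labels of paths in that component from its base to $s$.

Merge states with equal signatures, take unions of their transitions, and assign uniform probabilities. The resulting environments $\bar M_i$ have computably bounded size. Merging preserves communication and common transitions, and it leaves $s_0$ and the bases unmerged.

By induction on length, the label of a history of $\bar M_i$ ending in the class of $s$ has its $\approx$-class in $I_i(s)$. Indeed, each edge comes from representatives with the same sets $I_i$, and it projects to an edge of $M_i$. The same induction applies to $K$ and to *stay*-paths from the base of a component belonging to $i$.

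**Preserving Viability.** Under any policy in $\bar M_i$, almost surely one of the following happens.

1. Eventually the policy only stays, inside a component $C$ belonging to $i$. The path then traverses the image of a generic loop of $C$ at its base infinitely often.
2. Infinitely many moves act as *roam*. Each enters the image of $S$ with probability bounded below, and both actions coincide there. The path then traverses the image of a generic loop of $M_i$ at $s_0$ infinitely often.

In case 1, cut the path before each visit to the base after its last entry into $C$. In case 2, cut it before each visit to $s_0$. Replace the pieces of infinitely many disjoint traversals of the generic loop by their originals.

Every other piece ends in a class that contains a predecessor of the next cut point. By the induction above, we can replace it by a path with a $\approx$-equivalent label that ends at that predecessor. We use $K$ for pieces inside $C$. We use $I_i$, and the projection of the predecessor, for the remaining pieces.

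The result is a path of $M_i$ with the same type and the same first $H$ letters, which repeats a generic loop as in Lemma 6. If those letters have verdict $0$ in $M_i$, the path violates $\phi$. Thus the image of a dead $h_j$ is dead in $\bar M_i$.

If $h_j$ is viable in $M_i$, follow a nonempty product path from it to the base of its chosen component $C$, entering the copy of $C$ on the last step. Then stay forever. This happens with positive probability in $\bar M_i$. Apply the replacement of case 1, keeping the initial piece. Almost surely, the resulting path visits exactly the product states of $C$ infinitely often, so it satisfies $\phi$. Thus the image of $h_j$ is viable.

Both viability vectors are preserved, so $\bar M_1$ and $\bar M_2$ form a conflict. ∎
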